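\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\def\d{\partial}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\mT{\mathbb{T}}
\def\mZ{\mathbb{Z}}
\def\bE{\mathbf{E}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\cL{\mathcal{L}}
\def\cI{\mathcal{I}}
\def\cD{\mathcal{D}}
\def\cM{\mathcal{M}}
\def\cX{\mathcal{X}}
\def\fm{\mathfrak{m}}
\def\eps{\varepsilon}

\begin{document}

\title[Rigidity of Entropy Dissipation Breaks]{Existence and Rigidity of Entropy Dissipation Breaks in One-Dimensional and Rotational Stochastic Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The relative entropy of a damped stochastic Hamiltonian system has zero dissipation rate whenever the momentum, conditioned on the position, has its equilibrium Gaussian distribution. Such entropy dissipation breaks are known to be isolated before equilibrium. We ask whether they happen at all at positive times. The question is answered for two classes of systems with a smooth potential, a constant mass matrix, damping proportional to the mass, and diffusion given by the Einstein relation. On the line, under a growth condition which admits all confining polynomials, a pre-equilibrium break occurs for some initial distribution if and only if the potential is quadratic. On a torus of any dimension, it occurs for some initial distribution if and only if a nontrivial integer combination of the angles is not accelerated by the potential force. For all other systems in these classes, including the pendulum and the double-well oscillator, the dissipation rate is strictly positive at every positive time at which the system is out of equilibrium. The proof shows that one break makes a one-dimensional potential an entire function, and then uses the periods of complex Hamiltonian trajectories of high energy.
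\end{abstract}

\maketitle

\section{Introduction}

Viscous damping and thermal noise act on a mechanical system through its momentum. For this reason, the Lyapunov functionals supplied by physics need not be strict. The energy of a deterministic damped oscillator has zero time derivative at each turning point of the motion. For a stochastic Hamiltonian system, the corresponding functional is the Kullback-Leibler relative entropy of the position-momentum probability density function (PDF) with respect to the Maxwell-Boltzmann PDF. Its dissipation rate vanishes at the local equilibria, where the position PDF is arbitrary and the conditional momentum PDF is the equilibrium one.

This degeneracy is a central issue in the convergence theory for the kinetic Fokker-Planck-Kolmogorov equation (FPKE). Desvillettes and Villani \cite{DV} obtained convergence rates by showing that a solution cannot remain close to the local equilibria unless it is close to the global one. Related oscillations of entropies were observed numerically for the Boltzmann equation \cite{FMP}, and the wavy entropy decay for linear drifts is discussed by Arnold and Erb \cite{AE}. Vladimirov \cite{V23} studied the instants at which a solution is exactly at a local equilibrium, calling them entropy dissipation breaks. He proved that the pre-equilibrium breaks are isolated stationary inflection points of the entropy, and related them to the turning points of the deterministic system through the Barbashin-Krasovskii-LaSalle principle. The same instants are the breaks for Renyi's second-order relative entropy \cite{V26}. For nonquadratic potentials, we know of no published result on the set of breaks which goes beyond their isolation.

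The present paper asks which systems actually have a break. A system can certainly be started from a local equilibrium. To arrive at one at a positive time, it has to come from somewhere, so the FPKE must be solvable backwards in time from that state. The deterministic analogy suggests that this is common, since a weakly damped particle turns around many times in any potential well. We show that it is exceptional.

More precisely, we consider systems with a smooth potential $V$, a constant mass matrix $M$, a damping matrix proportional to $M$, and the Einstein damping-diffusion relation. The initial distribution is an arbitrary probability measure. On the line, under the growth condition (\ref{V}) below, a pre-equilibrium break is possible only for the harmonic oscillator (Theorem~\ref{th:line}). On the torus $\mT^n$, it is possible exactly when $k^\rT M^{-1}V'\equiv0$ for some nonzero $k\in\mZ^n$ (Theorem~\ref{th:torus}). The latter condition is partly arithmetic: two rotors interacting through their relative angle can have a break if and only if their moments of inertia are commensurable. Analyticity of the potential is not assumed in either theorem.

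The proof starts from the observation that, at a break, the time derivatives of the ratio of the PDF to its invariant counterpart are polynomials in the momentum. In dimension one, the existence of a past restricts the growth of these polynomials so strongly that $V$ extends to an entire function. The Taylor polynomial of the ratio in time is then almost invariant along complex Hamiltonian trajectories of high energy. Unless $V$ has degree at most two, these trajectories have either a very small period or two independent periods, and an argument of Liouville type makes the ratio constant. The torus is reduced to dimension one by averaging at large momenta.

Several classical ideas are used along the way. The obstruction is of the same kind as in Kovalevskaya's divergent series for the heat equation \cite{K}. Its deterministic prototype is the incompleteness of nonlinear complex Newton equations; see \cite{F}. The time derivatives are estimated by a variant of the parameter trick for parabolic equations \cite{A}. We also use Ovsyannikov's iteration on shrinking complex domains \cite{O} and the Wiman-Valiron description of an entire function near its maximum modulus points, in the manner of Macintyre \cite{Ha,M}.

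The material is arranged in the following order. Section~\ref{sec:sys} describes the systems and gives examples of breaks. Section~\ref{sec:time} estimates the time derivatives of the PDF ratio. Section~\ref{sec:cont} continues the potential to the complex plane. Section~\ref{sec:per} relates the breaks to periods of complex trajectories. Sections~\ref{sec:line} and~\ref{sec:torus} prove the theorems for the line and the torus. Section~\ref{sec:conc} summarises the results and their limitations.

\section{Stochastic Hamiltonian Systems and Entropy Dissipation Breaks}
\label{sec:sys}

Let the position space $S$ be the line $\mR$ (with $n=1$) or the torus $\mT^n=\mR^n/(2\pi\mZ)^n$. The state $X=(Q,P)$ of the system takes values in $S\times\mR^n$ and satisfies
\begin{equation}
\label{SH}
 \dot Q=M^{-1}P,\qquad
 \rd P=-(V'(Q)+F\dot Q)\rd t+\sqrt D\,\rd W .
\end{equation}
Here, $W$ is a standard Wiener process independent of $X(0)$, $V'$ is the gradient of a potential $V\in C^\infty(S,\mR)$, and $M$ is a constant positive definite symmetric matrix. The damping and diffusion matrices are
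\begin{equation}
\label{FD}
 F=\gamma M,\qquad D=\frac2\beta F,
\end{equation}
with a damping rate $\gamma>0$ and an inverse temperature $\beta>0$. If $S=\mR$, we assume that $\re^{-\beta V}$ is integrable and that, after the addition of a constant to $V$,
\begin{equation}
\label{V}
\begin{gathered}
 V\ge1,\qquad |V'|\le CV^\vartheta\quad\text{for some }\vartheta\in[\tfrac12,1),\\
 \text{every derivative of $V$ has at most polynomial growth.}
\end{gathered}
\end{equation}
The condition (\ref{V}) holds for polynomials bounded from below, for smooth periodic functions, and for sums of the two. The letter $C$ denotes positive constants which can change from line to line.

The Hamiltonian $H=\frac12p^\rT M^{-1}p+V(q)$ specifies the invariant PDF $f_*$, which is proportional to $\re^{-\beta H}$. For any distribution of $X(0)$, H\"ormander's theorem \cite{Ho} provides a PDF $f(t,\cdot)$ of $X(t)$ which is a smooth solution of the FPKE for $t>0$. The entropy dissipation rate is
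\[
 \cI(t):=\frac12\int_{\{f>0\}}f\,\Big|\sqrt D\,\d_p\ln\frac f{f_*}\Big|^2\rd q\,\rd p\in[0,+\infty].
\]
Under the regularity assumptions of \cite[Lemma 6.1]{V23}, the time derivative of the relative entropy $\int f\ln(f/f_*)$ equals $-\cI$. We work with $\cI$ itself and so do not need those assumptions.

An instant $t_*>0$ is called a \emph{break} if $\cI(t_*)=0$. Since the gradient of a nonnegative smooth function vanishes at its zeros, this is equivalent to
\begin{equation}
\label{break}
 f(t_*,q,p)=\phi(q)f_*(q,p).
\end{equation}
The smooth function $\phi$ is then the ratio of the position PDF to its invariant counterpart. The break is \emph{pre-equilibrium} if $f(t_*,\cdot)\ne f_*$, that is, if $\phi$ is not constant.

In all proofs, we make $M$ the identity matrix by the change of variables $(q,p)\mapsto(M^{1/2}q,M^{-1/2}p)$. Functions on $\mT^n$ then become periodic functions on $\mR^n$ with frequencies in the lattice $M^{-1/2}\mZ^n$. The FPKE is equivalent to the equation
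\begin{equation}
\label{L}
 \d_tu=\cL u,\qquad
 \cL:=p^\rT\d_q-(V'+\gamma p)^\rT\d_p+\kappa\Delta_p,\qquad
 \kappa:=\frac\gamma\beta,
\end{equation}
for the PDF ratio with reversed momentum,
\begin{equation}
\label{u}
 u(t,q,p):=\frac{f(t,q,-p)}{f_*(q,p)}.
\end{equation}
The operator $\cL$ is the generator of $X$. We will also use the function
\[
 \alpha(t):=(1-\re^{-\gamma t})/\gamma .
\]
The following elementary examples will turn out to account for all the systems with breaks.

\begin{lem}
\label{lem:ex}
Suppose that either $S=\mR$ and $V$ is a quadratic polynomial, or $S=\mT^n$ and $k^\rT M^{-1}V'\equiv0$ for some $k\in\mZ^n\setminus\{0\}$. Then any given $t_*>0$ is a pre-equilibrium break for a suitable initial distribution.
\end{lem}
\begin{proof}
In the first case, the system is linear. Add to its stationary solution the solution of the homogeneous noiseless equation which equals $(1,0)$ at time $t_*$. The resulting process has $f(t_*,q,p)=f_*(q-1,p)$, so (\ref{break}) holds with a nonconstant $\phi$.

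In the second case, in the normalised variables, there is a frequency $k\ne0$ with $k^\rT V'=0$. Since $\dot\alpha=1-\gamma\alpha$, the function
\[
 u=1+\frac12\exp\Big(-\kappa|k|^2\int_0^t\alpha(s-t_*)^2\rd s\Big)
 \cos\big(k^\rT(q+\alpha(t-t_*)p)\big)
\]
is a bounded positive solution of (\ref{L}) for $t\ge0$. The translation of $q$ by $\pi k/|k|^2$ preserves $f_*$ and changes the sign of the cosine, whence $\int uf_*=1$. Bounded solutions of (\ref{L}) are determined by their initial values, by the Ito lemma. Hence $u$ is the ratio (\ref{u}) for the corresponding initial PDF, and $u(t_*,\cdot)$ is a nonconstant function of $q$ alone.
\end{proof}

\section{Time Derivatives of the PDF Ratio}
\label{sec:time}

In Sections~\ref{sec:time}--\ref{sec:line}, we have $n=1$, and $V$ is a function on $\mR$ satisfying (\ref{V}). The lemmas of these sections do not use the integrability of $\re^{-\beta V}$, so they also apply to periodic potentials. Note that $H\ge1$.

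A smooth solution of (\ref{L}) on $(0,+\infty)\times\mR^2$ will be called \emph{tempered} if, on every compact time interval, the solution and each of its partial derivatives are bounded by $\re^{\beta H}$ times a polynomial in $(q,p)$.

\begin{lem}
\label{lem:temp}
The ratio (\ref{u}) is tempered for any initial distribution. So is every bounded solution of (\ref{L}).
\end{lem}
\begin{proof}
Let $v$ be either $f(t,q,-p)$ or a bounded solution of (\ref{L}). In both cases, $v$ has uniformly bounded $L^1$-norms over unit balls and satisfies
\begin{equation}
\label{Kol}
 (\d_t-p\d_q-\kappa\d_p^2)v=B\d_pv+cv,
\end{equation}
where $B=-V'\pm\gamma p$ and $c$ is a constant. We use the interior estimate obtained by iterating the subelliptic estimates \cite{Ho} for the operator on the left-hand side. It states that for each $k$, there are $k'$ and $C$ with the following property: if (\ref{Kol}) holds in the unit ball about the origin and $\|B\|_{C^{k'}}+|c|\le1$ there, then the derivatives of $v$ of orders up to $k$ at the origin are bounded by $C\|v\|_{L^1}$.

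The substitution
\[
 (t,q,p)=(t_0+r^2s,\ q_0-r^2sp_0+r^3x,\ p_0+ry)
\]
preserves the form of (\ref{Kol}) and replaces $B$, $c$ with $rB$, $r^2c$. Let $t_0$ range over a compact subset of $(0,+\infty)$. By (\ref{V}), the estimate is applicable with $r=(2+|q_0|+|p_0|)^{-N}$ for a large $N$. Returning to the original variables, we obtain a polynomial bound for each derivative of $v$. This proves both assertions.
\end{proof}

We associate with the potential the exponent
\begin{equation}
\label{rho}
 \rho:=\begin{cases}
 d/2&\text{if $V$ is a polynomial of degree $d\ge4$},\\
 1/(1-\vartheta)&\text{otherwise},
 \end{cases}
\end{equation}
so that $2\le\rho<+\infty$. Also, $\langle q\rangle:=\sqrt{1+q^2}$, and $\|\cdot\|$ is the norm in $L^2(\mR^2)$.

\begin{lem}
\label{lem:Gev}
For any tempered solution $u$ and any $t_*>0$, there is $C$ such that
\begin{equation}
\label{Gev}
 \big\|\re^{-(\beta+3)H-\langle q\rangle}\d_t^ju(t_*,\cdot)\big\|
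 \le C^jj!\,j^{j/2-j/\rho},\qquad j\ge1.
\end{equation}
\end{lem}
\begin{proof}
The formal adjoint of $\cL$ acts on $\varphi:=\re^{-2\theta H-2\langle q\rangle}$ as
\[
 \cL^\dagger\varphi=\big(2pq/\langle q\rangle+\gamma(1-2\theta p^2)+\kappa(4\theta^2p^2-2\theta)\big)\varphi .
\]
Hence we can fix $L>1/t_*$ such that
\begin{equation}
\label{adj}
 \cL^\dagger\varphi\le2(L-1)H\varphi,\qquad \beta+1\le\theta\le\beta+3.
\end{equation}
Put $t_0:=t_*-1/L$, and let $\chi$ be a smooth function of $s\in[t_0,t_*]$ which equals $0$ near $t_0$ and $1$ near $t_*$.

We deform the time and rescale the other variables so that the term $p\d_q$ is unchanged. For a small real $\lambda$, let $\tau(s):=s+\lambda\chi(s)$. With dots denoting derivatives in $s$, let $\mu:=\dot\tau^{-2/(d-2)}$ in the first case of (\ref{rho}) and $\mu:=1$ in the second. By the chain rule, the function
\[
 U(s,q,p):=u\big(\tau,\ \mu q,\ (\mu p-\dot\mu q)/\dot\tau\big)
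\]
satisfies $\d_sU=p\d_qU+A\d_p^2U-G\d_pU$, where
\[
 A:=\frac{\kappa\dot\tau^3}{\mu^2},\qquad
 G:=\frac{\dot\tau^2}\mu V'(\mu q)
 +\Big(\gamma\dot\tau+\frac{\ddot\tau}{\dot\tau}\Big)\Big(p-\frac{\dot\mu}\mu q\Big)
 -\frac{2\dot\mu p-\ddot\mu q}\mu .
\]
Denote by $U_j$, $A_j$, $G_j$ the Taylor coefficients of these functions at $\lambda=0$. The functions $A$, $G$ are holomorphic in $\lambda$ in a disc independent of $(s,q,p)$, and the Cauchy inequalities give
\begin{equation}
\label{AG}
 |A_i|\le C^i,\qquad |G_i|\le C^iH^{1-1/\rho},\qquad i\ge1.
\end{equation}
In the second case of (\ref{rho}), this follows from (\ref{V}). In the first case, the identity $\dot\tau^2\mu^{d-2}=1$ makes the term of degree $d-1$ in $G$ independent of $\lambda$, and the other terms are bounded by $C(1+|p|+|q|^{d-2})\le CH^{1-2/d}$.

We have $U_0=u$ and, for $j\ge1$,
\begin{equation}
\label{Uj}
 (\d_s-\cL)U_j=\sum_{i=1}^j(A_i\d_p^2-G_i\d_p)U_{j-i},
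\end{equation}
with $U_j(t_0,\cdot)=0$ and $U_j(t_*,\cdot)=\d_t^ju(t_*,\cdot)/j!$. Fix $J\ge1$ and introduce the weights
\[
 \psi_j:=\exp\big(-(\beta+1+j/J+L(s-t_0))H-\langle q\rangle\big),\qquad0\le j\le J.
\]
With $\delta:=\frac12-\frac1\rho\in[0,\frac12)$, they satisfy
\begin{equation}
\label{psi}
 |\d_p\psi_j|\le C\sqrt H\psi_j,\qquad
 \psi_j\le H^\delta\psi_j\le J^\delta\psi_{j-i},\qquad1\le i\le j,
\end{equation}
because $H^\delta\re^{-H/J}\le J^\delta$.

Multiply (\ref{Uj}) by $\psi_j^2U_j$ and integrate over $\mR^2$. The integration by parts is legitimate, since $u$ is tempered and $U_j$ is a finite combination of its derivatives with coefficients polynomial in $(q,p)$. Using $U_j\cL U_j=\frac12\cL(U_j^2)-\kappa(\d_pU_j)^2$ along with (\ref{adj}), (\ref{AG}), (\ref{psi}), we obtain
\begin{multline*}
 \frac12\d_s\|\psi_jU_j\|^2+\kappa\|\psi_j\d_pU_j\|^2+\|\sqrt H\psi_jU_j\|^2\\
 \le\big(\|\psi_j\d_pU_j\|+\|\sqrt H\psi_jU_j\|\big)
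 J^\delta\sum_{i=1}^jC^i\|\psi_{j-i}\d_pU_{j-i}\| .
\end{multline*}
By the Young and Minkowski inequalities, the quantities
\[
 N_j:=\Big(\|\psi_jU_j\|^2\big|_{s=t_*}+\int_{t_0}^{t_*}\|\psi_j\d_pU_j\|^2\rd s\Big)^{1/2}
\]
therefore satisfy $N_j\le J^\delta\sum_{i=1}^jC^iN_{j-i}$. Here, $C$ and $N_0<+\infty$ do not depend on $J$. Induction gives $N_j\le(2CJ^\delta)^jN_0$, and the case $j=J$ is (\ref{Gev}).
\end{proof}

\section{Analytic Continuation of the Potential from a Break}
\label{sec:cont}

From here until the end of the proof of Lemma~\ref{lem:quad}, we assume that
\begin{equation}
\label{stand}
 u\text{ is tempered},\qquad u(t_*,q,p)=\phi(q),\qquad\phi\text{ is not constant},
\end{equation}
for some $t_*>0$. The time derivatives at $t_*$ are then polynomials in the momentum:
\[
 a_j(q,p):=\d_t^ju(t_*,q,p)=\cL^j\phi=\sum_{l=0}^ja_{j,l}(q)p^{j-l}.
\]
For a polynomial $a=\sum_ic_ip^i$ and $R>0$, let $|a|_R:=\sum_i|c_i|R^i$. If $\deg a\le j$, then $|\d_pa|_R\le j|a|_R/R$, and $|a|_R/R^j$ does not increase with $R$. Also, $|a|_1\le C^{j+1}\|a\|_{L^2(-1,1)}$, as is seen from the expansion in Legendre polynomials. We rescale the last inequality to the interval $|p|\le\sqrt j$, where the Gaussian factor in (\ref{Gev}) is at least $C^{-j}$. This gives, for every bounded interval $I$,
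\begin{equation}
\label{aj}
 \Big(\int_I|a_j(q,\cdot)|_{\sqrt j}^2\,\rd q\Big)^{1/2}\le C_I^jj!\,j^{j/2-j/\rho},\qquad j\ge1.
\end{equation}

\begin{lem}
\label{lem:mero}
Under the assumption (\ref{stand}), $\phi$ extends to an entire function, and $V$ extends to a meromorphic function on $\mC$. If the latter has no poles, then it is of finite order.
\end{lem}
\begin{proof}
Call a sequence of functions $(v_j)$ on $\mR$ small if $\|v_j\|_{L^2(I)}\le C_I^jj!\,j^{-j/\rho}$ for every bounded interval $I$ and all $j\ge2$. This property is preserved by sums, index shifts, and multiplication by powers of $j$ or by a fixed continuous function. If the sequence of derivatives of a smooth function is small, then, by the Sobolev inequality and Taylor's formula, the function extends to an entire function of order at most $\rho$.

By (\ref{aj}), the sequences $(a_{j,0})$ and $(a_{j,2})$ are small. The relation $a_{j+1}=\cL a_j$ yields
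\begin{gather*}
 a_{j+1,0}=a_{j,0}',\qquad a_{j+1,1}=a_{j,1}'-\gamma ja_{j,0},\\
 a_{j+1,2}=a_{j,2}'-\gamma(j-1)a_{j,1}-jV'a_{j,0}.
\end{gather*}
Let $V_1$ be a primitive of $V$. By induction, $a_{j,0}=\phi^{(j)}$, $a_{j,1}=-\gamma\binom j2\phi^{(j-1)}$ and
\[
 a_{j,2}=\gamma^2n_j\phi^{(j-2)}+jV\phi^{(j)}+V_1\phi^{(j+1)}-(V_1\phi')^{(j)},
\]
where $n_j:=\sum_{i<j}(i-1)\binom i2\le j^4$. Hence the sequences of derivatives of $\phi$ and $V_1\phi'$ are both small. Since $\phi'\not\equiv0$, the function $V_1$ is a ratio of entire functions of finite order, and the assertions on $V=V_1'$ follow.
\end{proof}

The coefficients of the polynomials $a_j=\cL^j\phi$ are now meromorphic functions of a complex position $z$. By (\ref{aj}), the Chebyshev inequality and the Borel-Cantelli lemma, there is a real point $q$ at which $|a_j(q,\cdot)|_{\sqrt j}\le C^jj!\,j^{j/2-j/\rho}$ for all $j\ge1$. We move the origin to this point and subtract constants from $V$ and $\phi$ so that
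\[
 V(0)=0,\qquad\phi(0)=0 .
\]
The subtraction does not affect $\cL$ or $a_j$ with $j\ge1$. For $R\ge1$ and $Y\ge0$, put
\[
 R_j:=\max(R,\sqrt j),\qquad
 b_j(z):=\frac{|a_j(z,\cdot)|_{R_j}}{j!\,R_j^j},\qquad
 B_R(z,Y):=\sum_{j\ge0}b_j(z)Y^j .
\]
By the choice of the origin, uniformly in $R$,
\begin{equation}
\label{b0}
 b_0(0)=0,\qquad b_j(0)\le C^jj^{-j/\rho},\qquad B_R(0,Y)\le\exp(C(1+Y)^\rho).
\end{equation}
The next lemma carries this bound into the complex plane by treating the position as the evolution variable.

\begin{lem}
\label{lem:prop}
Let $\Gamma$ be a piecewise smooth path from $0$ to $z$ which avoids the poles of $V$. Suppose that its length is at most $\ell\le R$ and that $\int_\Gamma|V'||\rd z|\le R^2$. Then
\[
 B_R(z,Y)\le\exp(C(1+Y+\ell)^\rho),\qquad Y\ge0,
\]
where $C$ does not depend on $\Gamma$, $\ell$, $R$, $Y$.
\end{lem}
\begin{proof}
We first note a crude bound on $\Gamma$:
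\begin{equation}
\label{crude}
 b_j\le C_\Gamma^{j+1}.
\end{equation}
Indeed, take a closed $\eta$-neighbourhood of $\Gamma$ free of poles, and apply $\cL$ to $\phi$ $j$ times, reducing the width of the neighbourhood by $\eta/j$ at each step. By the Cauchy inequality and $j\le R_j^2$, each step multiplies the supremum of $|\cdot|_{R_j}$ by at most $CjR_j$, with $C$ depending on $\Gamma$. This gives (\ref{crude}).

Now write $a_{j+1}=\cL a_j$ as
\[
 p\,\d_za_j=a_{j+1}+(V'+\gamma p)\d_pa_j-\kappa\d_p^2a_j .
\]
Since $(R_{j+1}/R_j)^{j+1}\le2$, the Lipschitz functions $b_j$ of the arc length $s$ satisfy, almost everywhere,
\[
 \d_sb_j\le2(j+1)b_{j+1}+jkb_j,\qquad k:=\frac{|V'|}{R^2}+\frac{\gamma+\kappa}R .
\]
The integral of $k$ over $\Gamma$ does not exceed $1+\gamma+\kappa$. Hence $c_j(s):=b_j\exp(-j\int_0^sk)$ obey $\d_sc_j\le C_1(j+1)c_{j+1}$, with $C_1:=2\re^{1+\gamma+\kappa}$. Repeated integration gives
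\[
 c_j(s+h)\le\sum_{i=0}^{N-1}\binom{j+i}i(C_1h)^ic_{j+i}(s)+\binom{j+N}N(C_1h)^N\sup c_{j+N}.
\]
If $0<h<1/(C_1C_\Gamma)$, then the last term tends to zero as $N\to+\infty$, by (\ref{crude}). For such $h$, the binomial formula yields
\[
 \sum_jc_j(s+h)Y^j\le\sum_jc_j(s)(Y+C_1h)^j .
\]
Finitely many steps of this kind lead to $B_R(z,Y)\le B_R(0,C_1(Y+\ell))$, and (\ref{b0}) completes the proof.
\end{proof}

\begin{lem}
\label{lem:entire}
Under the assumption (\ref{stand}), $V$ is an entire function of finite order.
\end{lem}
\begin{proof}
Suppose $z_*$ is a pole of $V$. In terms of $x:=z-z_*$,
\[
 V=cx^{-m}+\ldots,\qquad\phi=\phi(z_*)+c'x^k+\ldots,
\]
with $m,k\ge1$ and $c,c'\ne0$. Join $0$ to $z_*+\eps$, for small $\eps>0$, by a fixed path followed by a horizontal segment. Lemma~\ref{lem:prop} applies with bounded $\ell$ and $R=C\eps^{-m/2}$. It shows that $|a_j(z_*+\eps,\cdot)|_R=O(R^j)$ as $\eps\to0$, for each $j$. Assign the weight $i-lm/2$ to the monomial $x^ip^l$. Then
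\begin{equation}
\label{wt}
 \text{every monomial in the Laurent expansion of $a_j$ has weight at least $-jm/2$.}
\end{equation}

The operator $\cX:=p\d_x+cmx^{-m-1}\d_p$ lowers the weight by $1+m/2$, and every other term of $\cL$ lowers it by less or not at all. Thus, for $j\ge1$, the part of $a_j$ of weight $k-j-jm/2$ is $c'\cX^jx^k$. By (\ref{wt}), $\cX^jx^k=0$ for $j>k$.

Let $x(\sigma)$ be a local holomorphic solution of $\ddot x=cmx^{-m-1}$ with $x(0)\ne0$ and energy $E:=\frac12\dot x^2+cx^{-m}\ne0$. We have shown that $x^k$ is a polynomial in $\sigma$ of degree at most $k$. Hence $\dot x/x$ is a rational function, and so are
\[
 \ddot x/x=cmx^{-m-2},\qquad(\dot x/x)^2=2Ex^{-2}-2cx^{-m-2}.
\]
Therefore, $v:=x^2$ is rational. As $v^k=(x^k)^2$, it is a polynomial of degree at most two. Since $x$ is not constant, the identity $\ddot v=4E+2c(m-2)x^{-m}$ implies that $m=2$. In this case, $\ddot v=4E$ and $\dot v^2=8(Ev-c)$, so $v$ has two simple zeros.

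The remaining case $m=2$ is excluded by the damping. The operator $p\d_x-V'\d_p$ reverses the parity in $p$, whereas $\kappa\d_p^2-\gamma p\d_p$ preserves it and does not lower the weight. The part of $a_j$ with the parity of $p^{j-1}$ consists of the products with an odd number of factors of the second kind. Its component of weight $k-2(j-1)$ is therefore
\[
 -\gamma c'\sum_{i=0}^{j-1}\cX^i(p\d_p)\cX^{j-1-i}x^k
 =\gamma c'\,\d_\lambda\big((\cX-\lambda p\d_p)^jx^k\big)\big|_{\lambda=0}.
\]
By (\ref{wt}), it vanishes for $j>k+2$. Let $x_\lambda$ solve $\ddot x_\lambda=2cx_\lambda^{-3}-\lambda\dot x_\lambda$ with the same initial data as $x$, and put $v_1:=\d_\lambda(x_\lambda^2)|_{\lambda=0}$. Then $\d_\lambda(x_\lambda^k)|_{\lambda=0}=kx^kv_1/(2v)$ is a polynomial in $\sigma$, so $v_1$ is rational. On the other hand, direct differentiation gives
\[
 \d_\sigma^3(x_\lambda^2)=-\lambda\big(4\dot x_\lambda^2+\d_\sigma^2(x_\lambda^2)\big),
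 \qquad\text{whence}\qquad
 \d_\sigma^3v_1=\frac{8c}v-12E .
\]
The last expression has nonzero residues at the zeros of $v$, which is impossible for a derivative of a rational function. Thus $V$ has no poles, and its order is finite by Lemma~\ref{lem:mero}.
\end{proof}

\section{Periods of Complex Hamiltonian Trajectories}
\label{sec:per}

Let $R$ run through a sequence tending to $+\infty$. Fix $c_0\in(0,1)$, and let $Y$, $\ell$, $\Lambda$ be functions of $R$ such that
\begin{equation}
\label{par}
 1\le Y\le\ell,\qquad\Lambda\ge1,\qquad(\Lambda\ell)^\rho=O(R),\qquad\eps:=\frac{\ell^2}{RY}\to0 .
\end{equation}
For $p\in\mC$ with $|p|=R$, a piecewise smooth loop $\Gamma$ based at $0$ will be called \emph{admissible for $p$} if its length is at most $\ell$,
\[
 \int_\Gamma|V'||\rd z|\le\Lambda^2R^2,\qquad
 c_0\le\Big|1-\frac{2V}{p^2}\Big|\le\frac1{c_0}\quad\text{on }\Gamma,
\]
and the branch of $\sqrt{1-2V/p^2}$ which starts from the value $1$ returns to this value along $\Gamma$. The \emph{period} of the loop is
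\begin{equation}
\label{omega}
 \omega:=\int_\Gamma\frac{\rd z}{\sqrt{1-2V(z)/p^2}} .
\end{equation}
Thus $\omega/p$ is the complex time in which the conservative system travels along $\Gamma$ from the state $(0,p)$ back to the same state.

The Taylor series of $u$ in time is not known to converge, so we use its truncation
\[
 u_R(\sigma,z,p):=\sum_{j=0}^J\frac{\sigma^j}{j!}a_j(z,p),\qquad J:=\lfloor R^2\rfloor,
\]
which satisfies
\begin{equation}
\label{res}
 (\d_\sigma-\cL)u_R=-\sigma^Ja_{J+1}/J! .
\end{equation}
Since $\deg a_j\le j$, the function
\begin{equation}
\label{Phi}
 \Phi(y,\sigma):=u_R(\sigma,0,y/\sigma)=\sum_{j=0}^J\frac1{j!}\sum_{l=0}^ja_{j,l}(0)y^{j-l}\sigma^l
\end{equation}
is a polynomial, and $\Phi(\cdot,0)$ is the Taylor polynomial of $\phi$. In particular, $\Phi(0,0)=0$. Put
\[
 \fm(r):=\max\{|\Phi(y,\sigma)|:\ |y|\le rY,\ |\sigma|\le rY/R\}.
\]

\begin{lem}
\label{lem:mono}
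Under the assumptions (\ref{stand}), (\ref{par}), as $R\to+\infty$,
\[
 |u_R(\sigma+\omega/p,0,p)-u_R(\sigma,0,p)|\le o(1)(1+\fm(4)),
\]
uniformly over $|p|=R$, $|\sigma|\le Y/R$ and the periods $\omega$ of loops admissible for $p$.
\end{lem}
\begin{proof}
Parameterise the loop as $z(s)$, $0\le s\le1$, with $|\dot z|\le\ell$. For $x=(x_1,x_2)$ in the closed unit bidisc of $\mC^2$, let
\[
 \sigma':=\sigma+x_1Y/R,\qquad p':=(1+c_0x_2/6)p .
\]
Then $|p'^2-p^2|\le c_0R^2/2$. Hence the momentum and the remaining travel time,
\[
 \varpi(s,p'):=\sqrt{p'^2-2V(z(s))},\qquad
 \tau(s,p'):=\int_s^1\frac{\dot z(s')}{\varpi(s',p')}\rd s',
\]
are holomorphic in $p'$, with $\varpi(0,p')=\varpi(1,p')=p'$ and
\[
 R/C\le|\varpi|\le CR,\qquad|\tau|\le C\ell/R,\qquad|\d_{p'}\tau|\le C\ell/R^2 .
\]
Consider the function $w(s,x):=u_R(\sigma'+\tau,z(s),\varpi)$. The quantity to be estimated is $|w(0,0)-w(1,0)|$. Also, $w(1,x)=\Phi(\sigma'p',\sigma')$ is bounded by $\fm(4)$.

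Differentiation of $u_R$ in the momentum corresponds to the action on $w$ of the operator
\[
 Z:=\frac\varpi{p'}\big(\d_{p'}-(\d_{p'}\tau)\d_{\sigma'}\big),
\]
whose coefficients in the variables $x$ are bounded by $C\ell/(RY)$. By (\ref{res}) and the chain rule,
\begin{equation}
\label{w}
 \d_sw=\cD(s)w+e,\qquad\cD(s):=\dot z\Big(\gamma Z-\frac\kappa\varpi Z^2\Big),
\end{equation}
where
\[
 e:=\frac{\dot z}\varpi\,\frac{(\sigma'+\tau)^J}{J!}\,a_{J+1}(z(s),\varpi).
\]

Choose $R':=C\Lambda R\ge\max(2R,|\varpi|)$ and then $Y':=C\Lambda\ell\ge\max(1,R'|\sigma'+\tau|)$. For large $R$, we have $\ell\le R'$ and $J+1\le R'^2$. Lemma~\ref{lem:prop} and (\ref{par}) give $B_{R'}(z(s),2Y')\le\re^{CR}$. Consequently, for large $R$,
\begin{equation}
\label{we}
 |w|\le\re^{CR},\qquad
 |e|\le\frac{C\ell}R(J+1)R'\,2^{-J}\re^{CR}\le\re^{-R^2/2}.
\end{equation}

Let $1\le k\le N:=\lfloor R\rfloor$, and let $v$ be holomorphic on the bidisc. Applying the Cauchy inequalities and reducing the radius by $1/k$ for each factor, we obtain
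\[
 |(\cD(s_1)\cdots\cD(s_k)v)(0)|
 \le\Big(C\eps k+\frac{C\eps^2k^2}{\ell R}\Big)^k\sup|v|
 \le k!\,(C\eps)^k\sup|v| .
\]
Now iterate $N$ times the integral form $w(s)=w(1)-\int_s^1(\cD w+e)\rd s'$ of (\ref{w}). The $k$-fold integrals are over simplices of volume $1/k!$. In view of (\ref{we}),
\[
 |w(0,0)-w(1,0)|
 \le\fm(4)\sum_{k=1}^{N-1}(C\eps)^k+(C\eps)^N\re^{CR}+\re^{-R^2/2}\sum_{k=0}^{N-1}(C\eps)^k .
\]
The assertion follows because $\eps\to0$.
\end{proof}

A nonconstant entire function cannot have two independent periods or arbitrarily small ones. The following lemma is an approximate version of these two facts.

\begin{lem}
\label{lem:Liou}
Under the assumptions (\ref{stand}), (\ref{par}), neither of the following can hold:
\begin{itemize}
\item[(a)] for all large $R$ in the sequence and all $p$ with $|p|=R$, every point of the circle $|y|=4Y$ is within the distance $Y$ of the period of a loop admissible for $p$;
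\item[(b)] $Y=1$, and every point of a segment of positive length in the unit disc is a limit, as $R\to+\infty$, of periods of loops admissible for $p=R$.
\end{itemize}
\end{lem}
\begin{proof}
Suppose (a) holds. The maximum $\fm(4)$ is attained at a point with $|y|=4Y$ and $|\sigma|=4Y/R$, so that $p:=y/\sigma$ has modulus $R$. Write $y=y'+\omega$ with $|y'|\le Y$, and apply Lemma~\ref{lem:mono} at the time $y'/p$. This gives
\[
 \fm(4)\le\fm(1)+o(1)(1+\fm(4)).
\]
Since $\Phi(0,0)=0$, the Schwarz lemma yields $\fm(1)\le\fm(4)/4$. Hence $\fm(4)\to0$. The Taylor polynomials $\Phi(\cdot,0)$ of $\phi$ thus tend to zero in the unit disc, and $\phi\equiv0$, contrary to (\ref{stand}).

Suppose (b) holds. For $|y|\le4$ and $|\sigma|\le4/R$, the term of (\ref{Phi}) with index $j\ge1$ is bounded by $4^jb_j(0)\le(4C)^jj^{-j/\rho}$, because $j\le R^2$. Hence $\fm(4)=O(1)$. If the periods $\omega$ tend to a point $y$ of the segment, then $\Phi(\omega,\omega/R)\to\phi(y)$ by dominated convergence. Lemma~\ref{lem:mono} with $\sigma=0$ shows that $\phi(y)=\phi(0)=0$. The entire function $\phi$ thus vanishes on a segment, which is again a contradiction.
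\end{proof}

\section{Rigidity of Breaks on the Line}
\label{sec:line}

We will now construct admissible loops around complex turning points, that is, around the zeros of $1-2V/p^2$.

\begin{lem}
\label{lem:poly}
Under the assumption (\ref{stand}), $V$ is a polynomial.
\end{lem}
\begin{proof}
Suppose the entire function $V$ from Lemma~\ref{lem:entire} is transcendental. Let
\[
 \cM(r):=\max_{|z|=r}|V(z)|,\qquad a:=\limsup_{r\to+\infty}\frac{\ln\cM(r)}r\in[0,+\infty].
\]
On the real axis, $|V|\le C\langle q\rangle^N$ for some $N$. We use the Phragm\'en-Lindel\"of theorem \cite[Theorem 6.2.4]{B}: a function of exponential type $a$ in the upper or lower half-plane, bounded on the real axis, is $O(\re^{a|\mathrm{Im}\,z|})$ there. If $a<+\infty$, its application to $V(z)/(z\pm i)^N$ gives
\begin{equation}
\label{PL}
 |V(z)|\le C(1+|z|)^N\re^{a|\mathrm{Im}\,z|}.
\end{equation}
In particular, $a>0$.

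\emph{Choice of radii.} The function $A(x):=\ln\cM(\re^x)$ is convex. As $V$ has finite order, the right derivative satisfies $A'(x)\le\re^{Cx}$ for large $x$. If $a=+\infty$, choose a sequence $x_0\to+\infty$ with $\re^{-x_0}A'(x_0)\to+\infty$. If $a<+\infty$, choose it so that $\re^{-x_0}A(x_0)\to a$. In the latter case, eventually $A'(x_0)\ge A(x_0)-A(x_0-1)\ge a\re^{x_0}/2$.

Divide $[x_0,x_0+1]$ into $\lfloor\sqrt{A'(x_0)}\rfloor$ equal intervals. The total increment of the nondecreasing function $\ln A'$ is $O(x_0)$, so its increment over one of the intervals is $o(1)$. Let $\ln r$ be the midpoint of that interval, and let $\nu:=A'(\ln r)$. Then $r/C\le\nu\le r^C$, and $\nu/r\to+\infty$ if $a=+\infty$. The interval has length at least $\nu^{-1/2}$, and hence
\begin{equation}
\label{Mr}
 \cM(r\re^{\xi/\nu})=(1+o(1))\re^\xi\cM(r)
\end{equation}
locally uniformly in $\xi\in\mR$.

Let $z_r$ be a point with $|z_r|=r$ and $|V(z_r)|=\cM(r)$. If $a<+\infty$, then $\ln\cM(r)\ge(a-o(1))r/\re$, and (\ref{PL}) implies that eventually
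\begin{equation}
\label{Im}
 |\mathrm{Im}\,z_r|\ge r/3 .
\end{equation}
The functions $\re^{-\zeta}V(z_r\re^{\zeta/\nu})/V(z_r)$ equal $1$ at $\zeta=0$, and, by (\ref{Mr}), their moduli are at most $1+o(1)$ on compact sets. By Montel's theorem and the maximum principle, they converge to $1$ locally uniformly in $\mC$.

\emph{The first period.} Put $R:=\sqrt{2\cM(r)}$. Since $V$ is transcendental, $r=R^{o(1)}$. Given $p$ with $|p|=R$, write $p^2/2=\re^{i\theta}V(z_r)$ with $|\theta|\le\pi$, and use the coordinate $z=z_r\re^{(\zeta+i\theta)/\nu}$. Then
\[
 \frac{2V(z)}{p^2}=\re^\zeta+o(1),\qquad\frac{\rd z}{\rd\zeta}=(1+o(1))\frac{z_r}\nu,
\]
locally uniformly in $\zeta$ and uniformly in $p$. Fix a large $K$, and let $\Gamma_0$ be the segment from $z=0$ to the point with $\zeta=-K$. By (\ref{Mr}), $|2V/p^2|\le2\re^{-K}$ on $\Gamma_0$.

Let the loop $\Gamma_1$ follow $\Gamma_0$, go anticlockwise around the rectangle
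\[
 |\mathrm{Re}\,\zeta|\le K,\qquad-\pi\le\mathrm{Im}\,\zeta\le3\pi,
\]
and return along $\Gamma_0$. The rectangle contains two simple zeros of $1-\re^\zeta$. Hence the square root returns to its initial branch, and the two passages of $\Gamma_0$ cancel in (\ref{omega}). In the integral of $(1-\re^\zeta)^{-1/2}$ around the rectangle, the horizontal sides cancel. The expansions of the integrand in powers of $\re^{-\zeta/2}$ and $\re^\zeta$ show that the right side contributes $0$ and the left side $-4\pi i$. Thus the period of $\Gamma_1$ is
\[
 \omega_1=-4\pi i(1+o(1))z_r/\nu .
\]

The length of $\Gamma_1$ is $O(r)$, and $|V'|\le C\nu R^2/r$ on it by (\ref{Mr}) and the Cauchy inequality. We take $\ell=\Lambda$ equal to a sufficiently large fixed power of $r$. Then, for a small fixed $c_0$, concatenations of $O(\nu)$ such loops are admissible. Since $r=R^{o(1)}$, the conditions (\ref{par}) hold for any $Y\in[1,\ell]$.

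If $a=+\infty$, then $\omega_1\to0$. Take $p=R$ and pass to a subsequence along which $\omega_1/|\omega_1|$ has a limit $\upsilon$. For $0<x<1$, the loop $\Gamma_1$, repeated $\lfloor x/|\omega_1|\rfloor$ times, has a period tending to $x\upsilon$. This contradicts Lemma~\ref{lem:Liou}(b).

\emph{The second period.} Let $a<+\infty$. Replace the rectangle in the above construction with $|\mathrm{Re}\,\zeta|\le K$, $|\mathrm{Im}\,\zeta|\le\pi$, which contains one zero. The square root now changes sign, and the two passages of $\Gamma_0$ add up. The integral (\ref{omega}) becomes $2z_r(1+O(\re^{-K})+o(1))$.

Since $V$ is real on the real axis, $\overline{z_r}$ is also a maximum modulus point, and the same construction applies to it. The concatenation $\Gamma_2$ of these two loops restores the branch, obeys the same bounds as $\Gamma_1$, and has the period
\[
 \omega_2=4i\,\mathrm{Im}\,z_r+(O(\re^{-K})+o(1))r .
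\]
By (\ref{Im}), if $K$ is large enough, then $r\le|\omega_2|\le5r$, and the sine of the angle between $\omega_1$ and $\omega_2$ is at least $1/4$ in absolute value. Take $Y:=6r$, so that eventually $Y\ge|\omega_1|+|\omega_2|$. Every $y$ with $|y|=4Y$ is then within the distance $Y$ of $k_1\omega_1+k_2\omega_2$ for some integers $k_1=O(\nu)$, $k_2=O(1)$. This number is the period of an admissible concatenation of $\Gamma_1$, $\Gamma_2$ and their reverses, which contradicts Lemma~\ref{lem:Liou}(a).
\end{proof}

\begin{lem}
\label{lem:quad}
Let $V$ satisfy (\ref{V}). If a tempered solution of (\ref{L}) is a nonconstant function of $q$ alone at some positive time, then $V$ is a polynomial of degree at most two.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:poly}, $V=cz^d+\ldots$ is a polynomial. Its degree is even because $V$ is bounded from below. Suppose $d\ge4$, so that $\rho=d/2$ by (\ref{rho}).

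For $|p|=R$, choose $\varsigma$ with $\varsigma^d=p^2/(2c)$, and put $z=\varsigma\zeta$. Then $2V/p^2\to\zeta^d$ as $R\to+\infty$, locally uniformly in $\zeta$ and uniformly in $p$. For a $d$th root of unity $\zeta_0$, consider the fixed loop which goes from $0$ along the radius towards $\zeta_0$, around a small circle centred at $\zeta_0$, and back. It changes the sign of $\sqrt{1-\zeta^d}$, and the integral of $(1-\zeta^d)^{-1/2}$ along it is $2I\zeta_0$, where $I:=\int_0^1(1-x^d)^{-1/2}\rd x>0$. The loop for $\zeta_0=1$, followed by the loop for $\zeta_0=\re^{\pm2\pi i/d}$, gives the periods
\[
 \omega_\pm=2I\varsigma\big(1-\re^{\pm2\pi i/d}+o(1)\big).
\]
Their ratio tends to $-\re^{2\pi i/d}$, which is not real.

Take $Y:=CR^{2/d}\ge|\omega_+|+|\omega_-|$. Every $y$ with $|y|=4Y$ is within the distance $Y$ of a combination of $\omega_\pm$ with bounded integer coefficients. The corresponding concatenations are admissible with $\ell$ a constant multiple of $Y$ and with a constant $\Lambda$. Moreover, $(\Lambda\ell)^\rho=O(R)$ and $\eps=O(R^{2/d-1})\to0$, so (\ref{par}) holds. This contradicts Lemma~\ref{lem:Liou}(a).
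\end{proof}

The above lemmas answer the question for systems on the line.

\begin{thm}
\label{th:line}
Consider the system (\ref{SH}), (\ref{FD}) on $S=\mR$ with a smooth potential which satisfies (\ref{V}) and for which $\re^{-\beta V}$ is integrable. A pre-equilibrium entropy dissipation break occurs for some initial distribution if and only if $V$ is a quadratic polynomial. For every other such potential and every initial distribution,
\[
 \cI(t)>0\qquad\text{whenever }t>0\text{ and }f(t,\cdot)\ne f_* .
\]
\end{thm}
\begin{proof}
The sufficiency is contained in Lemma~\ref{lem:ex}. Conversely, if there is a pre-equilibrium break, then the ratio (\ref{u}) satisfies (\ref{stand}) by (\ref{break}) and Lemma~\ref{lem:temp}. Lemma~\ref{lem:quad} shows that $V$ is a polynomial of degree at most two, and the integrability of $\re^{-\beta V}$ excludes the lower degrees.
\end{proof}

In particular, the breaks of the harmonic oscillator are all destroyed by any nonzero smooth compactly supported perturbation of the potential, and by any positive quartic term, however small.

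\section{Systems with Rotational Degrees of Freedom}
\label{sec:torus}

Let $S=\mT^n$ with an arbitrary $n$, and regard $V$ and $u$ as periodic functions of $q\in\mR^n$. We will use the fact that (\ref{break}) holds for arbitrarily large momenta.

The required compactness comes from two results of Golse, Imbert, Mouhot and Vasseur \cite[Theorems 3 and 4 of the arXiv version]{GIMV}. Up to the reflection $q\mapsto-q$, they apply to the equation
\begin{equation}
\label{rough}
 \d_sv=p^\rT\d_qv+\kappa\Delta_pv+B^\rT\d_pv
\end{equation}
with a bounded measurable $B$ in the cylinder $-1<s\le0$, $|q|<1$, $|p|<1$. First, a H\"older norm of a solution in a smaller cylinder with the same top centre is bounded by a constant times its $L^2$-norm. Second, by the Harnack inequality, continuous nonnegative solutions satisfy $v(-s_1,0,0)\le Cv(0,0,0)$ for a certain $s_1\in(0,1)$. The constants, including $s_1$ and the H\"older exponent, depend only on $n$, $\kappa$, a bound for $|B|$ and the cylinders.

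\begin{lem}
\label{lem:bdd}
If $t_*$ is a break, then there is $t_0\in(0,t_*)$ such that $u$ is bounded on $[t_0,t_*]\times\mR^{2n}$ and $u(t_0,\cdot)$ is uniformly continuous.
\end{lem}
\begin{proof}
For any $q_0,w\in\mR^n$, the nonnegative function
\[
 v(s,q,p):=u\big(t_*+s,\ q+q_0+\alpha(-s)w,\ p+\re^{\gamma s}w\big)
\]
satisfies (\ref{rough}) with $B=-V'(q+q_0+\alpha(-s)w)-\gamma p$. This drift is bounded for $|p|<1$ independently of $q_0$, $w$. The dilations $(s,q,p)\mapsto(r^2s,r^3q,rp)$ with small $r$ preserve (\ref{rough}) and the bound on the drift. Hence there are $T\in(0,t_*/2)$ and $C$, independent of $q_0$, $w$, such that
\[
 v(s,0,0)\le Cv(0,0,0)=C\phi(q_0)\le C\max\phi,\qquad-2T\le s\le0 .
\]
For each $s$, the points $(q_0+\alpha(-s)w,\re^{\gamma s}w)$ cover $\mR^{2n}$. Therefore, $u$ is bounded for $t_*-2T\le t\le t_*$. The H\"older estimate for the functions $v$, in a cylinder with the top centre $(-T,0,0)$, gives the uniform continuity at $t_0:=t_*-T$.
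\end{proof}

\begin{lem}
\label{lem:avg}
Suppose (\ref{break}) holds for some $t_*>0$. In the normalised variables, let $V=\sum_kV_k\re^{ik^\rT q}$, and let $m\ne0$ be a frequency with $V_m\ne0$. Then $m^\rT\phi'\equiv0$.
\end{lem}
\begin{proof}
Choose a vector $w$ orthogonal to $m$ and such that $k^\rT w\ne0$ for all lattice frequencies $k\notin\mR m$. This is possible because the lattice is countable; if $n=1$, then $w=0$. Define the averaged potential
\[
 \overline V(q):=\sum_{k\in\mR m}V_k\re^{ik^\rT q}.
\]
It is a smooth nonconstant periodic function of $m^\rT q$.

Take $t_0$ from Lemma~\ref{lem:bdd}, and let $T:=t_*-t_0$. For $\lambda>0$, let $X$ start from $(q,p+\lambda w)$, and put
\[
 X_\lambda(t):=X(t)-\lambda(\alpha(t)w,\re^{-\gamma t}w).
\]
The process $X_\lambda=(Q_\lambda,P_\lambda)$ starts from $(q,p)$ and solves (\ref{SH}) with $V'(Q_\lambda+\lambda\alpha(t)w)$ in place of $V'(Q)$. By the Ito lemma, $u(t_*-t,X(t))$ is a bounded martingale on $[0,T]$. Therefore,
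\begin{equation}
\label{mart}
 \phi(q)=\bE\psi_\lambda(X_\lambda(T)),\qquad
 \psi_\lambda(x):=u\big(t_0,\ x+\lambda(\alpha(T)w,\re^{-\gamma T}w)\big).
\end{equation}
By Lemma~\ref{lem:bdd} and the Arzel\`a-Ascoli theorem, the functions $\psi_\lambda$ converge locally uniformly to a bounded continuous function $\psi$ along a sequence $\lambda\to+\infty$.

Let $\overline X=(\overline Q,\overline P)$ start from $(q,p)$ and solve (\ref{SH}) with the potential $\overline V$ and the same Wiener process. The Fourier series of $V'$ converges absolutely, and $\dot\alpha>0$. Hence the Riemann-Lebesgue lemma gives, for almost every trajectory,
\[
 \int_0^t\big(V'(\overline Q(s)+\lambda\alpha(s)w)-\overline V'(\overline Q(s))\big)\rd s\to0,\qquad\lambda\to+\infty .
\]
The convergence is uniform in $t\in[0,T]$ because the integrands are uniformly bounded. Since $V'$ is Lipschitz, the Gronwall lemma yields $X_\lambda(T)\to\overline X(T)$ almost surely. Passing to the limit in (\ref{mart}), we obtain $\phi(q)=\bE\psi(\overline X(T))$ for every initial state $(q,p)$.

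The components of $\overline X$ along the unit vector $\upsilon:=m/|m|$ and orthogonal to it are independent Markov processes. Fix the initial value $(q_\perp,0)$ of the orthogonal component and integrate this component out. The result is
\[
 \phi(q_\perp+x\upsilon)=v(T,x,y),\qquad v(t,x,y):=\bE\psi_0(X^{x,y}(t)),\qquad x,y\in\mR .
\]
Here, $\psi_0$ is a bounded continuous function on $\mR^2$, and $X^{x,y}$ is the one-dimensional system with the potential $x\mapsto\overline V(x\upsilon)$, started from $(x,y)$. The function $v$ is a bounded solution of the corresponding equation (\ref{L}). It is smooth by H\"ormander's theorem and tempered by Lemma~\ref{lem:temp}. The potential satisfies (\ref{V}) after the addition of a constant and is not a polynomial. By Lemma~\ref{lem:quad}, $\phi(q_\perp+x\upsilon)$ does not depend on $x$.
\end{proof}

The classification is stated in the original variables, in terms of the group
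\[
 \mathcal K:=\{k\in\mZ^n:\ k^\rT M^{-1}V'(q)=0\text{ for all }q\in\mT^n\}.
\]
By (\ref{SH}), its elements are exactly those $k$ for which the potential force does not contribute to the acceleration of the angle $k^\rT Q$.

\begin{thm}
\label{th:torus}
Consider the system (\ref{SH}), (\ref{FD}) on $S=\mT^n$ with an arbitrary smooth potential. For any initial distribution and at any break, the Fourier coefficients of the position PDF ratio $\phi$ in (\ref{break}) vanish outside $\mathcal K$. A pre-equilibrium break occurs for some initial distribution if and only if $\mathcal K\ne\{0\}$. If $\mathcal K=\{0\}$, then $\cI(t)>0$ whenever $t>0$ and $f(t,\cdot)\ne f_*$.
\end{thm}
\begin{proof}
Let $k\in\mZ^n$ be a frequency with a nonzero coefficient in the Fourier series of $\phi$. By Lemma~\ref{lem:avg}, the normalised frequency $M^{-1/2}k$ is orthogonal to $M^{-1/2}m$ for every $m\in\mZ^n$ with a nonzero coefficient in the Fourier series of $V$. This means that $k\in\mathcal K$. If $\mathcal K=\{0\}$, then $\phi$ is constant, so every break is at equilibrium. If $\mathcal K\ne\{0\}$, a pre-equilibrium break is provided by Lemma~\ref{lem:ex}.
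\end{proof}

For $n=1$, the theorem excludes pre-equilibrium breaks for all nonconstant potentials, including that of the pendulum. In any dimension, it excludes them if $V$ has a nondegenerate critical point, since $V''M^{-1}k\equiv0$ for $k\in\mathcal K$.

A continuous symmetry of the potential is necessary for a pre-equilibrium break, but it is not sufficient. Consider two rotors with $M=\mathrm{diag}(I_1,I_2)$ and a nonconstant potential depending only on $q_1-q_2$. Then
\[
 \mathcal K=\{k\in\mZ^2:\ k_1/I_1=k_2/I_2\},
\]
so such a break is possible if and only if $I_1/I_2$ is rational.

\section{Conclusion}
\label{sec:conc}

We have determined which stochastic Hamiltonian systems can pass through a nontrivial local equilibrium at a positive time, assuming a constant mass matrix, proportional damping and the Einstein relation. On the line, among smooth confining potentials satisfying (\ref{V}), only the harmonic oscillator can do so. On a torus, the system must have an angle which moves independently of the potential. In both cases, the entropy dissipation breaks of \cite{V23,V26} come from a linear subsystem. For the other systems in these two classes, the set of pre-equilibrium breaks is empty, although their deterministic counterparts have turning points.

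The results are qualitative and give no lower bound for the dissipation rate. They do not cover the position spaces $\mR^{n-r}\times\mT^r$ with $n\ge2$ and $r<n$, potentials on the line violating (\ref{V}), or general position-dependent mass and damping matrices. Constant damping matrices which are not proportional to the mass are not covered either. Whether a break forces a linear subsystem in those cases remains open.

\end{document}
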